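# RANDOMIZED COMPUTATION OF EXACT GITTINS INDICES WITH BIT COMPLEXITY SUBCUBIC IN THE NUMBER OF STATES

Claude

*Autonomous unpublished manuscript*

Chen and Katehakis showed that each Gittins index of a project with $K$ states is given by a linear program. For discount factor $\alpha$ and rational data of $L$ bits, with a common denominator in each row, we give a Las Vegas algorithm that finds all $K$ indices exactly in $O(K^{2.615}L^{1+\varepsilon}\log^2(2/(1-\alpha)))$ expected bit operations. The bound obtained from the fastest earlier algorithm is about $K^{3.53}L$.

## 1. Introduction

In the multi-armed bandit problem a controller advances one of several independent Markov projects in each period, and rewards are discounted by a factor $\alpha\in(0,1)$. By the theorem of Gittins and Jones (1974) it is optimal to advance a project whose current state has the largest index. The indices of a project depend on that project alone. We therefore fix one, with states $S=\{1,\dots,K\}$, transition matrix $P=(p_{ij})$ and rewards $r_i$. Following Whittle (1980), let $\phi(z)$ solve

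$$\phi_i(z)=\max\Big\{z,\ r_i+\alpha\sum_j p_{ij}\phi_j(z)\Big\},\qquad i\in S.$$

The index of state $i$ is $M(i)=\min\{z:\phi_i(z)=z\}$. Chen and Katehakis (1986) proved that $M(k)$ is the optimal $z$ in a linear program, which can be written

$$(P_k)\qquad \min\ \sum_j y_j+Kz\quad\text{subject to}\quad (I-\alpha P)y+(1-\alpha)z\mathbf 1\ge r,\quad y\ge0,\quad y_k=0 .$$

Our subject is the cost of solving these programs exactly. We assume that, for each $i$, the numbers $\alpha,r_i,p_{i1},\dots,p_{iK}$ are written over a common denominator, with numerators and denominator at most $2^L$ in absolute value. Put $H=1/(1-\alpha)$. Let $\omega\in(2,3)$ be such that matrices of order $n$ can be multiplied in $O(n^\omega)$ arithmetic operations, and let

$$\gamma=2+\frac1{4-\omega}.$$

We show that, for every $\varepsilon>0$, all $K$ indices can be computed as exact fractions in

$$O\big(K^{\gamma+\varepsilon}L^{1+\varepsilon}\log^2 2H\big) \tag{1}$$

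expected bit operations. The algorithm is randomized, but its answer is always correct. The value $\omega=2.372$ (Alman et al. 2025) gives $\gamma<2.615$. The bound $9/4$ announced by OpenAI (2026) would allow $18/7$ in place of $\gamma$ in (1). If the order of the indices is supplied, $O(K^{\omega+\varepsilon}L^{1+\varepsilon})$ expected bit operations suffice.

Earlier work counts arithmetic operations. Kallenberg (1986) obtained all indices in $O(K^3)$ operations by parametric linear programming, and Niño-Mora (2007) reduced the leading term to $\frac23K^3$. The best published bound is the $O(K^{2.5286})$ of Gast, Gaujal and Khun (2023); see Scully and Terenin (2025). In exact arithmetic these methods handle quotients of minors, which may need order $KL$ bits, so the resulting bit bound is about $K^{3.5286}L$. Any method that performs even $K^2$ operations on numbers of this length, or writes out one full simplex tableau of them, spends order $K^3L$. We know of no earlier bit bound subcubic in $K$, even for one index and a fixed discount factor.

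Sections 2 and 3 rank the states while reading only $O(K\log^2 2H)$ entries of the inverse of a changing matrix, up to logarithmic factors. Section 4 supplies these entries exactly without storing the inverse. Several ingredients are borrowed. Pivoting on a violated constraint is the method of Chandrasekaran (1970). Locating a large coordinate by subsampling and bit tests is standard in sparse recovery (Gilbert et al. 2007). Delayed updating of an inverse is due to Sankowski (2004), the use of lookahead to Sankowski and Mucha (2010), and the encoding of a formula in one inverse to van den Brand (2021). Anand et al. (2024) bound the bit cost of such updates when approximate answers suffice. For exact answers we use the outer product adjoint formula of Storjohann (2015) and Birmpilis, Labahn and Storjohann (2023), with a splitting into digits akin to their partial linearization. Karczmarz and Sankowski (2023) use the Frobenius form in a similar spirit over a field.

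## 2. Basic solutions of the linear program

We take $K\ge2$ and, increasing $L$ if necessary, $L\ge\log_2K$. Note that $H\le2^L$. The symbol $\tilde O$ hides powers of the logarithms of dimensions and bit lengths. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

We first scale the constraints. Let $v^{\top}=\mathbf 1^{\top}(I-\alpha P)^{-1}$ and $w_i=\lceil Kv_i\rceil$. Then $1\le w_i\le\bar w:=2K^2H$. The matrix

$$G=\operatorname{diag}(w)(I-\alpha P)$$

has nonpositive off-diagonal entries, and its principal submatrices have nonnegative inverses. Its $j$th column sum is at least $K-\alpha\sum_ip_{ij}\ge0$.

Let $(S_+,S_0,S_-)$ be a partition of $S$. We force continuation on $S_+$ and retirement on $S_-$, and define $q(z)$ and $y(z)$ by

$$q=r-(1-\alpha)z\mathbf 1+\alpha Py,\qquad y_i=\begin{cases}q_i,&i\in S_+,\\ q_i^+,&i\in S_0,\\ 0,&i\in S_-.\end{cases} \tag{2}$$

This is a fixed point equation for a monotone contraction of modulus $\alpha$ in the maximum norm. The case $S_0=S$ is called *unrestricted*. A partition *agrees with* $z$ if $M(i)\ge z$ on $S_+$ and $M(i)\le z$ on $S_-$.

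**LEMMA 1.** a. *If $z<z'$, then $(z'-z)/H\le q_i(z)-q_i(z')\le z'-z$ for all $i$.*

b. *In the unrestricted case $q_i(z)$ has the sign of $M(i)-z$.*

c. *If the partition agrees with $z$, then $q(z)$ equals the unrestricted solution.*

PROOF. a. The vector $\psi=y+z\mathbf 1$ equals $r+\alpha P\psi$ on $S_+$, equals $z$ on $S_-$, and equals the larger of the two on $S_0$. Value iteration gives $0\le\psi(z')-\psi(z)\le(z'-z)\mathbf 1$. Now use $q=r+\alpha P\psi-z\mathbf 1$.

b. Here $\psi=\phi$, so $M(i)$ is the unique zero of the decreasing function $q_i$.

c. By (b), the unrestricted solution satisfies (2). ∎

For $C\subseteq S$ let $q^C,y^C$ denote the solution for the partition $(C,\emptyset,S\setminus C)$. These vectors are affine in $z$. The scaled slack vector is

$$d^C=Gy^C+\operatorname{diag}(w)\big((1-\alpha)z\mathbf 1-r\big). \tag{3}$$

Thus $d^C_i=0$ on $C$ and $d_i^C=-w_iq_i^C$ off $C$. Fix $z$ and a partition. A *pivot* adds to $C$ a state $i\in S_0$ with $d^C_i<0$. A set is *reachable* if it arises from $S_+$ by pivots.

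**LEMMA 2.** *Let $C$ be reachable, let $d=d^C$, and let $q$ solve (2).*

a. *A pivot on $i$ does not decrease $y^C$. It does not increase $d_j$ for $j\ne i$, and the total decrease of these coordinates is at most $|d_i|$.*

b. *Let $\sigma\ge0$ be supported on $S_0\setminus C$. Put $\tilde q_i=y_i^C$ on $C$ and $\tilde q_i=-\sigma_i/w_i$ on $S_0\setminus C$. Then $|\tilde q_i-q_i|\le H\max_{j\in S_0}|d_j-\sigma_j|$ on $S_+\cup S_0$.*

c. *We have $q\ge q^C$. With $\nu=\sum_{i\in S_0}d_i^-$, every $J\subseteq S_0$ satisfies*

$$\sum_{i\in S_0\setminus J}d_i^+\le\nu+\sum_{i\in S_0\setminus J}w_iq_i^-. \tag{4}$$

PROOF. a. Let $C'=C\cup\{i\}$ and $x=y^{C'}-y^C$, so that $Gx=d^{C'}-d^C$. The vector $x$ vanishes off $C'$, while $Gx$ is zero on $C$ and equals $|d_i|$ at $i$. Hence $x\ge0$, and $Gx\le0$ off $C'$. The last assertion follows from $\mathbf 1^{\top}Gx\ge0$.

b. By (a), $y^C\ge0$ on $C\cap S_0$. Therefore $\tilde q$, extended by $q^C$ on $S_-$, solves (2) with $r_i$ replaced by $r_i+(d_i-\sigma_i)/w_i$ on $S_0$. The contraction estimate gives the bound.

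c. Continue to pivot until no pivot is available, and call the final set $\bar C$. Part (b), with $\sigma=d^{\bar C}$ on $S_0$, shows that $y^{\bar C}=y$ and that $d_i^{\bar C}=w_iq_i^-$ on $S_0$. Thus $y\ge y^C$, and so $q\ge q^C$.

A pivot on $i$ removes $|d_i|$ from $\nu$ and lowers the other slacks by at most $|d_i|$ in total. Each unit of this decrease either lowers some $d_j^+$ or raises some $d_j^-$. Hence the positive parts on $S_0$ fall by at most the initial value of $\nu$ over all the remaining pivots. This is (4). ∎

A *ranking* is a list of the states in nonincreasing order of index. The next lemma allows a proposed ranking to be checked.

**LEMMA 3.** *Let $i_1,\dots,i_K$ list $S$. Put $C_t=\{i_1,\dots,i_t\}$, and let $z_t$ be the zero of $d^{C_{t-1}}_{i_t}(z)$. The list is a ranking if and only if $z_1\ge\dots\ge z_K$, and in that case $z_t=M(i_t)$.*

PROOF. For a ranking, the partition $(C_{t-1},\emptyset,S\setminus C_{t-1})$ agrees with $M(i_t)$. Lemma 1 then gives $z_t=M(i_t)$.

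Conversely, suppose that the $z_t$ are nonincreasing, and put $z_0=\infty$, $z_{K+1}=-\infty$. We have $q^{C_{t-1}}(z_t)=q^{C_t}(z_t)$, because coordinate $i_t$ of the first vector is zero. So the function equal to $q^{C_t}$ on $[z_{t+1},z_t]$ is continuous and decreasing, and its coordinate $i_t$ vanishes at $z_t$. On $[z_{t+1},z_t]$ it is therefore nonnegative on $C_t$ and nonpositive elsewhere. It solves the unrestricted equation (2), whence $z_t=M(i_t)$. ∎

## 3. Ranking the states

In this section a *step* is one of the following operations:

- adding a state to, or removing one from, $C$ or $S_0$;
- obtaining one of the affine functions $y_i^C$ or $d_i^C$;
- obtaining $\sum_{i\in X\cap S_0}d_i^C$ for a set $X$ drawn at random in advance.

We cannot afford to read all slacks after each pivot. Instead we keep an estimate $\sigma\ge0$, supported on $S_0\setminus C$, and sample from the error $e$, which equals $d^C(z)-\sigma$ on $S_0$ and zero elsewhere.

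Let $\lambda=1+\ln K$. A *trial* chooses $g$ uniformly from $\{1,\dots,\lceil\log_2(16K\lambda)\rceil\}$ and selects each state independently with probability $2^{-g}$. For each binary position it splits the selected states according to their digit in that position, and keeps the digit whose part has the larger value of $|\sum e_i|$. It returns the state with these digits, provided that state is in $S_0\setminus C$. A trial takes $O(\log K)$ steps, and its sets do not depend on $e$.

**LEMMA 4.** *If $e\neq0$ and $\sum_{i\in Y}|e_i|\ge\|e\|_1/4$, then a trial returns a member of $Y$ with probability $\Omega(\lambda^{-2})$.*

PROOF. Since $\sum_{m\le K}1/m\le\lambda$, there is an $m\ge1$ such that $m$ members of $Y$ have $|e_i|\ge\|e\|_1/(4m\lambda)$. With probability $\Omega(1/\lambda)$ the rate $\pi=2^{-g}$ lies in $(1/(16m\lambda),1/(8m\lambda)]$. Suppose that it does.

Call a selected state $i$ *dominant* if $|e_i|$ exceeds the sum of $|e_j|$ over the other selected states. By Markov's inequality each of the $m$ members is selected and dominant with probability at least $\pi/2$. These events are disjoint, so one occurs with probability at least $1/(32\lambda)$. The part containing a dominant state wins every comparison, so that state is returned. ∎

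A *probe* makes $\tilde O(1)$ trials and reports the largest value $\hat e$ of $|e_i|$ found, or zero if it finds none. Lemma 4, with $Y=\{i:|e_i|\ge\|e\|_1/(2K)\}$, shows that with high probability

$$\|e\|_1/(2K)\le\hat e\le\|e\|_\infty. \tag{5}$$

Here and below, "with high probability" means that the conditional probability of failure is at most $(KL)^{-c}$, where the constant $c$ may be taken as large as we wish.

Let $\kappa$ be the least power of two with $\kappa\ge32K\bar wH^2$. Given a unit $u>0$, put

$$\rho=\kappa^{-4}u,\qquad \eta=\kappa^{-5}u,\qquad\theta=\eta/(2\bar w).$$

For a level $z$ and an integer $1\le B\le2K$, the procedure $\mathrm{TEST}(z,B)$ starts with $C=S_+$ and $\sigma=0$. It performs one *round* of $\tilde O(B)$ trials for each $\Delta=\kappa^2u,\ \kappa^2u/2,\dots,2\rho$. When a trial returns $i$, it reads $d_i=d_i^C(z)$ and applies the first of these rules whose condition holds, if any.

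- (R1) If $d_i<-\eta$, pivot on $i$ and set $\sigma_i=0$.
- (R2) If $\sigma_i>0$ and $d_i<\sigma_i/2$, set $\sigma_i=0$.
- (R3) If $|e_i|\ge\Delta/(16B)$, set $\sigma_i=\eta\lfloor d_i/\eta\rfloor$.

At the $(B+1)$st pivot the procedure stops and reports LOW. If it completes all rounds, it makes a probe. It then reports HIGH if $\hat e>\rho$, and otherwise returns the vector $\tilde q$ of Lemma 2(b) on $S_0$. In every case it finally restores $C=S_+$. It takes $\tilde O(B\log\kappa)$ steps.

**LEMMA 5.** *Suppose that initially $\|e\|_1\le\kappa^2u$. With high probability the following hold.*

a. *If the report is LOW, more than $B$ states of $S_0$ have $q_i(z)>2\theta$.*

b. *If $\tilde q$ is returned, then $|\tilde q_i-q_i(z)|\le2KH\rho$ on $S_0$.*

c. *If the report is HIGH, more than $B$ states of $S_0$ have $q_i(z)<-2\theta$.*

PROOF. In every round $\eta\le\Delta/(32B)$ and $3K\eta\le\Delta/16$. When (R3) is applied, the failure of (R1) and (R2) implies $d_i\ge|e_i|$. So (R3) sets $\sigma_i\ge\Delta/(32B)$, and it lowers $\Phi:=\|e\|_1$ by at least $\Delta/(32B)$. Rule (R2) does not raise $\Phi$. Neither does (R1), by Lemma 2(a) and $|e_i|\ge|d_i|$.

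a. At a pivot on $i$, Lemma 2(c) gives $q_i(z)\ge-d_i/w_i>2\theta$.

b. This follows from (5) and Lemma 2(b).

c. Suppose that $J=\{i\in S_0:q_i(z)<-2\theta\}$ has at most $B$ members. By (4), at all times

$$\sum_{i\in S_0\setminus J}d_i^+\le\nu+K\eta. \tag{6}$$

We show that a round which begins with $\Phi\le\Delta$ either reports LOW or ends with $\Phi\le\Delta/2$, with high probability.

First we count rule applications. At the start of the round, (6) and $\nu\le\Phi$ give $\sum_{i\notin J}\sigma_i\le2\Phi+K\eta\le3\Delta$. Each positive $\sigma_i$ is at least $\Delta/(32B)$, so at most $97B$ are positive. During the round (R3) is applied at most $32B$ times, hence (R2) at most $129B$ times. Rule (R1) is applied at most $B+1$ times.

Now suppose that $\Phi>\Delta/2$, and let $Y$ be the set of states in $S_0\setminus C$ to which some rule applies. Put $\Phi_Y=\sum_{i\in Y}|e_i|$. Then $\nu\le\Phi_Y+K\eta$. A state outside $Y$ satisfies both $|e_i|<\Delta/(16B)$ and $|e_i|\le d_i^++\eta$. Using the first bound on $J$ and the second off $J$, we obtain from (6)

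$$\Phi-\Phi_Y\le\Delta/16+\Phi_Y+3K\eta\le\Phi_Y+\Phi/4 .$$

Thus $\Phi_Y\ge\Phi/4$, and the next trial triggers a rule with probability $\Omega(\lambda^{-2})$. Only $O(B)$ applications are possible, so $\tilde O(B)$ trials suffice with high probability.

After the last round $\Phi\le\rho$, and HIGH is not reported. ∎

**LEMMA 6.** *Let $k\in S_0$, and let the partition agree with $z^*=M(k)$. With high probability, $\tilde O(|S_0|\log^2\kappa)$ steps determine the sign of $M(i)-M(k)$ for every $i\in S_0$.*

PROOF. We proceed in stages, each of which moves some states from $S_0$ to $S_+$ or $S_-$ and preserves agreement with $z^*$. By Lemma 1 the vector $q^*=q(z^*)$ does not change, and $q_k^*=0$. Let $\Lambda=\max_{i\in S_0}|q_i^*|$ at the start of a stage.

*Choice of the unit.* Let $\bar z$ be the zero of $d_k^{S_+}$, and put $E=\max_{i\in S_0}|d_i^{S_+}(\bar z)|$. Lemma 2(b) with $\sigma=0$ gives $|q_i(\bar z)|\le HE$ on $S_0$. By Lemma 1(a),

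$$|\bar z-z^*|\le H^2E,\qquad\Lambda\le2H^2E .$$

In the other direction, the maps defining $q(z^*)$ and $q^{S_+}(z^*)$ differ by at most $\alpha\Lambda$ at $q^*$. Hence $|q_i^{S_+}(z^*)|\le\Lambda+\alpha H\Lambda=H\Lambda$ on $S_0$. It follows that $|\bar z-z^*|\le H^2\Lambda$ and $E\le2\bar wH^2\Lambda$.

Make a probe with $C=S_+$, $z=\bar z$ and $\sigma=0$. If $\hat e=0$, then $\Lambda=0$. All states left in $S_0$ then have index $M(k)$, and we stop. Otherwise let $u$ be the largest integral power of two not exceeding $\hat e$. Then $E/(4K)\le u\le E$, so

$$\Lambda/\kappa\le u\le\kappa\Lambda,\qquad|\bar z-z^*|\le\kappa u. \tag{7}$$

For $|z-\bar z|\le\kappa u$ the initial error in TEST is at most $K(E+\bar w\kappa u)\le\kappa^2u$, so Lemma 5 applies.

*Bisection.* For $B=1,2,4,\dots$ we bisect the interval $[\bar z-\kappa u,\bar z+\kappa u]$, calling $\mathrm{TEST}(z,B)$ at each midpoint. A returned vector with $|\tilde q_k|\le3KH\rho$ is *accepted*, which ends the search. Otherwise we keep the upper half if the result is LOW or $\tilde q_k>0$, and the lower half if it is HIGH or $\tilde q_k<0$. If an interval of length at most $\theta$ is tested without acceptance, we double $B$ and start again.

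Let $J=\{i\in S_0:|q_i^*|>\theta\}$, which is nonempty by (7). Suppose $B\ge|J|$. By Lemma 5 a report LOW yields a state outside $J$ with $q_i(z)>2\theta$, so $z<z^*-\theta$. Likewise HIGH implies $z>z^*+\theta$. For a returned vector that is not accepted, $\tilde q_k$ has the sign of $z^*-z$. Hence the interval always contains $z^*$. Once $|z-z^*|\le\theta$, a vector is returned and accepted. The search therefore ends with $B\le2|J|$ and takes $\tilde O(|J|\log^2\kappa)$ steps.

*Moving states.* Whatever the value of $B$, acceptance implies $|q_k(z)|\le5KH\rho$. Thus $|z-z^*|\le5KH^2\rho$, and

$$|\tilde q_i-q_i^*|\le7KH^2\rho<\kappa\rho,\qquad i\in S_0.$$

Move the states with $\tilde q_i>\kappa\rho$ to $S_+$ and those with $\tilde q_i<-\kappa\rho$ to $S_-$. Their indices are respectively above and below $z^*$. The remaining states, which include $k$, have $|q_i^*|\le2\kappa\rho\le\Lambda/\kappa$.

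So $\Lambda$ falls by a factor of at least $\kappa$ in each stage. A member of $J$ has $|q_i^*|>\theta\ge\kappa^{-7}\Lambda$. Each state therefore belongs to $J$ in at most seven stages, and summing the costs proves the lemma. ∎

## 4. Exact updating of the basis inverse

The notation of this section is independent of the preceding two. We use the following result of Birmpilis, Labahn and Storjohann (2023), their outer product adjoint formula.

*Let $A$ be a nonsingular integer matrix of order $m$ with $t$-bit entries. In $\tilde O(m^\omega t)$ expected bit operations a Las Vegas algorithm finds its invariant factors $s_m\mid\dots\mid s_1$, whose product is $|\det A|$, and vectors $u_l,v_l\in\{0,\dots,s_l-1\}^m$ such that*

$$A^{-1}-\sum_{l=1}^m u_lv_l^{\top}/s_l\quad\text{is an integer matrix.} \tag{8}$$

The next lemma uses (8) to exchange dimension for word length, keeping their product fixed up to a constant factor.

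**LEMMA 7.** *Let $A$ be a nonsingular integer matrix of order $m\le2^t$, where $t\ge1$, and let the entries of $A$ and $A^{-1}$ be at most $2^t$ in absolute value. Let $1\le m'\le m$ and $t'=\lceil2mt/m'\rceil$. In $\tilde O(m^\omega t')$ expected bit operations one can find an integer $g\ge1$ and integer matrices $\Gamma,E,Z,F$ with*

$$A^{-1}=\Gamma/g+EZ^{-1}F. \tag{9}$$

*Here $Z$ has order at most $2m'$, and $g$ and the entries of $\Gamma,E,Z,Z^{-1},F$ are at most $2^{O(t')}$ in absolute value.*

PROOF. Put $\beta=2^{t'}$. Hadamard's inequality gives $|\det A|\le\beta^{m'}$. Compute (8) and let $g=s_{m'}$, so that $g\le\beta$.

Consider one factor $s=s_l$ with $l\le m'$. Suppose it has $p$ digits in base $\beta$. For $0\le a<\beta^p$ write $[a]$ for the column of digits of $a$, indexed by $0,\dots,p-1$. With $\pi=(1,\beta,\dots,\beta^{p-1})$ we have $\pi[a]=a$. Let $Z_l$ have the columns $\beta\mathbf e_j-\mathbf e_{j+1}$, $0\le j\le p-2$, followed by $[s]$, where the $\mathbf e_j$ are unit vectors. Then

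$$\pi Z_l=(0,\dots,0,s). \tag{10}$$

If $Z_lx=c$, then (10) and $s\ge\beta^{p-1}$ give $|x_{p-1}|\le\|c\|_1$. For $j\le p-2$ we have $\beta x_j=x_{j-1}+c_j-[s]_jx_{p-1}$, with $x_{-1}=0$. By induction $|x_j|\le3\|c\|_1$. So $Z_l$ is nonsingular, and the entries of its inverse are at most $3$ in absolute value.

For $0\le a<s$ let $f(a)$ be the row of fractional parts of $a\pi/s$. By (10), $f(a)Z_l$ is an integer row, and its entries are at most $p\beta$ in absolute value. One division gives the first $p+2$ digits of $a/s$. Three consecutive digits give each coordinate of $f(a)$ within $\beta^{-3}$. Since $p\le2m\le\beta$ and $\beta\ge4$, rounding then yields $f(a)Z_l$ exactly. As $Z_l$ has $O(p)$ nonzero entries, this costs $\tilde O(pt')$.

Let $E_l$ have the rows $f(u_{li})Z_l$, and let $F_l$ have the columns $[v_{lj}]$. The $(i,j)$ entry of $E_lZ_l^{-1}F_l$ is

$$f(u_{li})[v_{lj}]\equiv u_{li}v_{lj}/s_l\pmod 1.$$

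For $l\le m'$, place the $Z_l$ along the diagonal of $Z$, the $E_l$ side by side in $E$, and the $F_l$ one above another in $F$. The order of $Z$ is at most $m'+\log_\beta|\det A|\le2m'$.

Every $s_l$ with $l>m'$ divides $g$. By (8), $\Gamma=g(A^{-1}-EZ^{-1}F)$ is therefore an integer matrix, and its entries have $O(t')$ bits. To compute it, find by random trial a prime of $O(\log(2mt))$ bits that divides neither $\det A$ nor $\det Z$. Invert both matrices modulo this prime, and lift the inverses by Newton's iteration to a prime power of $O(t')$ bits large enough to determine $\Gamma$. This costs $\tilde O(m^\omega t')$. ∎

Call an integer matrix $T$ of order $n$ *admissible* if it is nonsingular and the entries of $T$ and $T^{-1}$ are at most $2^L$ in absolute value, where $L\ge\log_2n$. An *$(m,t)$-form* for $T$ is an identity

$$T^{-1}=(D+UA^{-1}V)/\delta \tag{11}$$

with an integer $\delta\ge1$ and integer matrices $D,U,A,V$, such that $A$ has order at most $m$, and $\delta$ and the entries of $D,U,V,A,A^{-1}$ are at most $2^t$ in absolute value.

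**LEMMA 8.** *Suppose $T$ has an $(m,t)$-form with $m=O(n)$ and $t\ge L$. Let $T$ and $T'$ be admissible and differ in $O(m)$ entries. Write $T'=T+XY$, where a change by $c$ in position $(i,j)$ contributes a column $c\mathbf e_i$ to $X$ and a row $\mathbf e_j^{\top}$ to $Y$.*

a. *The matrix $T'$ has an $(O(m),O(t))$-form with the same $D$ and $\delta$, and with*

$$\hat A=\begin{pmatrix}A&VX\\-YU&\delta I+YDX\end{pmatrix},\qquad\hat U=(U,\ -DX),\qquad\hat V=\begin{pmatrix}V\\YD\end{pmatrix}.$$

b. *Let $1\le m'\le m$. Applying Lemma 7 to $\hat A$, padded with an identity block if necessary, gives a $(2m',O(mt/m'))$-form for $T'$, with*

$$\delta'=g\delta,\quad A'=Z,\quad U'=g\hat UE,\quad V'=F\hat V,\quad D'=gD+W\hat V,\quad\text{where } W=\hat U\Gamma. \tag{12}$$

PROOF. a. The Schur complement of $A$ in $\hat A$ is $\delta(I+YT^{-1}X)$, which has the inverse $(I-Y(T')^{-1}X)/\delta$. Thus $\hat A$ is nonsingular, and block inversion bounds the entries of $\hat A^{-1}$ by $2^{O(t)}$.

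If $T'x=c$, put $\xi=Yx$ and $\zeta=A^{-1}V(c-X\xi)$. From $x=T^{-1}(c-X\xi)$ we get $\delta x=Dc+U\zeta-DX\xi$. Multiplying this by $Y$, and using the definition of $\zeta$, gives $\hat A\binom\zeta\xi=\hat Vc$. Hence $\delta x=(D+\hat U\hat A^{-1}\hat V)c$.

b. Substitute (9) in (a). ∎

An *operation* on an admissible matrix changes at most two entries, preserving admissibility, and then asks for one entry of the inverse as an exact fraction.

**LEMMA 9.** *Fix $\varepsilon>0$, and consider at most $n$ operations on an admissible matrix of order $n$.*

a. *If each operation is revealed only after the previous one is answered, they can be carried out in $O(n^{\gamma+\varepsilon}L^{1+\varepsilon})$ expected bit operations.*

b. *If all operations are known in advance, $O(n^{\omega+\varepsilon}L^{1+\varepsilon})$ suffice.*

PROOF. Fix a large integer $R$; constants may depend on it. After padding, $n=b^R$ for an integer $b$. Put $n_\ell=b^{R-\ell}$ for $0\le\ell\le R$. We write $\lesssim$ for inequality up to logarithmic factors and a power of $b$ whose exponent does not depend on $R$.

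At each level $\ell$ we keep an $(O(n_\ell),O(b^\ell L))$-form for the matrix as it stood at the last time divisible by $n_\ell$. At level $0$ take $A=T$, $U=V=I$, $D=0$ and $\delta=1$. For $\ell\ge1$, at each time divisible by $n_\ell$ we derive a new form from the one at level $\ell-1$ by Lemma 8, with $m'=n_\ell$. Levels due for renewal together are treated in increasing order. There are $O(n/n_\ell)$ forms at level $\ell$. The form at level $R$ is always current, and its matrix $A$ has order at most two.

Each call of Lemma 7 at level $\ell$ costs $\lesssim n_\ell^{\omega}b^\ell L=n_\ell^{\omega-1}nL$. These calls together cost

$$\lesssim\sum_\ell n^2L\,n_\ell^{\omega-2}\lesssim n^\omega L. \tag{13}$$

It remains to decide which parts of (12) to evaluate. The *record* of an index $i$ at a level consists of row $i$ of $U'$ and $W$ and column $i$ of $V'$ and $\hat V$. Given the records of $i$ and $j$ at levels $1,\dots,\ell$, the entry $D_{ij}$ at level $\ell$ is obtained from (12) with one inner product per level. At level $h$ this product has length $O(n_{h-1})$ and entries of $O(b^hL)$ bits, and $n_{h-1}b^h=bn$. So one entry of $D$ costs $\lesssim nL$. The same bound holds for answering a query by (11) at level $R$.

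a. Choose a level $\ell_0$ and put $k=n_{\ell_0}$. The matrices $D$ are not stored.

At levels $1\le\ell\le\ell_0$ we compute all $n$ records when the form is created. We need $O(n_{\ell-1})$ full rows and columns of $D$ at level $\ell-1$, and then the products $\hat UE$, $\hat U\Gamma$ and $F\hat V$. For each $h\le\ell$ this takes a bounded number of matrix products with dimensions $n$, $O(n_{h-1})$, $O(n_{\ell-1})$ and entries of $O(b^hL)$ bits. Cut into square blocks of order $n_{\ell-1}$, they cost $\lesssim n^2L\,n_\ell^{\omega-2}$. All forms at these levels therefore cost $\lesssim n^3Lk^{\omega-3}$.

At levels $\ell>\ell_0$ we keep records only for *active* indices, namely those named by an operation at or after the last time divisible by $k$. There are $O(k)$ of them, and they include every index needed to build $\hat A$ at these levels. Records are computed when a form is created or an index becomes active, in increasing order of level. One record at level $\ell$ needs $O(n_{\ell-1})$ entries of $D$ at level $\ell-1$, all between active indices, and three matrix-vector products. It costs $\lesssim n_\ell\,nL$. Each form computes $O(k)$ records, and building its matrix $\hat A$ stays within the same bound. All forms at these levels therefore cost $\lesssim n^2Lk$.

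Take $k$ within a factor $b$ of $n^{1/(4-\omega)}$. Since $\gamma\ge\omega$, the total, including (13), is $\lesssim n^\gamma L$. As $b=n^{1/R}$, a sufficiently large $R$ gives (a).

b. For each form at level $\ell$ we now know the $O(n_\ell)$ indices that will be named while it is current. They are among the corresponding indices of its parent. Store $U$, $V$ and $D$ on these indices only. Then (12) takes a bounded number of products of order $O(n_{\ell-1})$, and the total cost is again bounded as in (13). ∎

## 5. Computation of the indices

We return to the project and the data described in §1.

**THEOREM.** *Fix $\varepsilon>0$, and let $\gamma=2+1/(4-\omega)$.*

a. *A Las Vegas algorithm computes $M(1),\dots,M(K)$ as exact fractions in $O(K^{\gamma+\varepsilon}L^{1+\varepsilon}\log^22H)$ expected bit operations.*

b. *Given a list of the states, a Las Vegas algorithm decides whether it is a ranking, and if so computes all the indices exactly, in $O(K^{\omega+\varepsilon}L^{1+\varepsilon})$ expected bit operations.*

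PROOF. The weights $w$ require one linear system. A nonsingular integer system of order $K$ with $O(L)$-bit entries can be solved exactly in $\tilde O(K^\omega L)$ expected bit operations (Storjohann 2005).

To implement the steps of §3, draw the $O(K\log K)$ sets $X$ for the next $K$ trials. Introduce unknowns $\tau_0,\tau_1$, vectors $y,d,f$, and one unknown $g_X$ per set. Two equations prescribe $\tau_0$ and $\tau_1$. The others are

$$d=Gy+\operatorname{diag}(w)\big((1-\alpha)\tau_1\mathbf 1-\tau_0r\big),$$

$$d_i=0\ \ (i\in C),\qquad y_i=0\ \ (i\notin C),$$

$$f_i=\mathbf 1_{\{i\in S_0\}}d_i,\qquad g_X=\sum_{i\in X}f_i .$$

After denominators are cleared row by row, this system has an integer matrix $T$ of order $O(K\log K)$ with $O(L)$-bit entries. For any right-hand side it is solved by substitution and one application of $G_{CC}^{-1}$, and $\|G_{CC}^{-1}\|_\infty\le H$. Thus $T$ is admissible, with $L$ replaced by a constant multiple.

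Changing one member of $C$ or $S_0$ changes at most two entries of $T$. Taking $(\tau_0,\tau_1)=(1,z)$ and comparing with (3), we see that the two coefficients of each affine function requested in a step are entries of $T^{-1}$. So a step amounts to at most two operations in the sense of Lemma 9. We restart that lemma's procedure whenever its allowance of operations is used up, and also after every $K$ trials, when new sets are drawn. All answers are exact, so the sets of an unused trial are independent of the earlier choices of the algorithm.

The remaining work is $\tilde O(KL)$ per step. Indeed, the answers, levels and units have $\tilde O(KL)$ bits. The coordinates of $\sigma$ are kept as integer multiples of $\eta$. They are at most $\kappa^2u=\kappa^7\eta$, so each takes $O(L)$ bits.

b. The numbers $z_t$ of Lemma 3 require $O(K)$ operations, all known in advance. Apply Lemma 9(b), and compare consecutive values.

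a. We run randomized quicksort on the states. In a recursive call, $S_0$ is the set to be sorted, $S_+$ consists of the states placed before it, and $S_-$ of those placed after it. The partition agrees with $M(k)$ for every $k\in S_0$. Choose $k$ uniformly from $S_0$, and use Lemma 6 to split $S_0$ into the states of larger, equal and smaller index. Then recurse on the first and third parts. Entering and leaving these two calls takes $O(|S_0|)$ steps.

With correct comparisons the expected sum of $|S_0|$ over all calls is $O(K\log K)$. The number of rounds and probes before the first failure is polynomial in $KL$, so the probability of any failure is below $1/4$ for a suitable $c$. By Markov's inequality, a run cut off after $\tilde O(K\log^2\kappa)$ steps produces a ranking with probability at least $1/2$. We also abandon a run if $B$ exceeds $2K$ or a coordinate of $\sigma$ exceeds its bound, since either can happen only after a failure.

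We have $\log\kappa=O(\log K+\log2H)$. By Lemma 9(a), applied with a smaller $\varepsilon$, one run has the expected cost stated in (a). We check its output by (b) and repeat if necessary. The expected number of runs is at most two, and Lemma 3 guarantees that the accepted output is correct. ∎

REMARKS. The ranking identifies an optimal basis of every program $(P_k)$. With $C=\{i:M(i)>M(k)\}$, set $y=0$ off $C$ and make the constraints in $C\cup\{k\}$ tight. The whole optimal solution of any one program then costs a single further linear system.

For fixed $\alpha$, and more generally when $\log2H=K^{o(1)}$, the last factor in (1) is absorbed in $K^\varepsilon$. In every case (1) is $O(K^{\gamma+\varepsilon}L^{3+\varepsilon})$. When $L$ is polynomial in $K$, (1) is smaller than $K^{3.5286}L$ throughout the range $\log2H\le K^{0.45}$; we claim no gain for discount factors closer to one. The bounds are asymptotic and rely on fast matrix multiplication. We do not know whether the bound in (b) can be attained without a given ranking.
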